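# Slice sampling: a ratio-2 threshold for Tucker loading matrices with unbalanced ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many slices of a tensor must be read to infer its *Tucker* loading matrices. The *Singleshotinexact* algorithm is analysed under the condition that it reads more than 70% of the slices at every iteration. We ask how far any algorithm can go below this. For a tensor of fixed order $N\ge3$ with bounded slices along its last mode, and ranks $J_1,\dots,J_N$, the task is to output the first $N-1$ loading matrices. The core and the last matrix are refitted for free, and a small fixed additive error is allowed.

With $O(\sum_{m<N}J_m)$ slices, the squared error can be brought within a ratio 2 of the optimum. We prove that every smaller ratio requires $\Omega(J_N/\log J_N)$ slices, even for adaptive algorithms on binary tensors. This holds when $J_1$, $J_N$ and the dimensions are large and $J_N$ is at most a small constant times $\prod_{m<N}J_m$. The bound is tight, logarithm included, when $\sum_{m<N}J_m^2\le J_N^{1-\gamma}$ for a fixed $\gamma>0$: then $O(J_N/\log J_N)$ random slices achieve ratio 1. Our upper bounds count slices and are not computationally efficient.

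## 1 Introduction

A tensor that does not fit in memory can still be decomposed if its slices are processed one after another. Traoré, Bérar and Rakotomamonjy [1] built the *Singleshot* algorithm on this observation. Their faster variant, *Singleshotinexact*, computes each gradient from a subset of the $I$ slices. Its analysis assumes bounded slices and a subset of size at least $I\sqrt{1/2+1/I}$, so it saves less than 30% of the reading.

Each slice has its own row in the loading matrix of the splitting mode, and that row cannot be fitted without reading the slice. The other loading matrices are shared by all the slices, so a small sample might determine them. In this paper, we study how small this sample can be.

The error of a set of loading matrices has two parts. One is the energy left outside their ranges. The other is the energy inside their ranges that is lost when the splitting mode is compressed. The first is an average over slices and is easy to estimate. The second is a tail of a spectrum, and ignoring it costs at most a factor 2. We show that improving on this factor by any fixed amount can require as many slices, up to a constant, as reaching ratio 1.

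### 1.1 Related work and its limitations

Two kinds of upper bounds are known. The analysis of principal components from samples [2] carries over to our problem and gives additive error $\varepsilon$ from $J_N/\varepsilon^2$ slices. Covering arguments for Kronecker-structured dictionaries [3] control the first part of the error, with a number of samples governed by $\sum_{m<N}I_mJ_m$. Neither says whether the dependence on $J_N$ is needed for the shared loading matrices. Sketching methods [4] save memory but read every entry.

Among lower bounds, Fahrbach and Ghadiri [5] show that the approximation guarantee of the higher-order SVD [6] is tight, which concerns particular algorithms. Dudeja and Hsu [7] bound the resources of memory-limited algorithms in a spiked Gaussian model. We know of no earlier result that locates a ratio at which the number of slices needed changes order.

Our tools come largely from distribution estimation. The order $r/\log r$ is that of support size estimation [8, 9]. We borrow moment matching, a size-biasing step and polynomial approximation from Wu and Yang [9], and square interpolation nodes from Špalek [10]. Kong and Valiant [11] estimate spectra through moments, for linear images of vectors with independent coordinates. Here the slices are arbitrary and the estimate must hold for exponentially many candidates at once, which calls for a different estimator.

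### 1.2 Main contributions

For bounded slices and a small fixed additive error, we obtain the following results:

- We construct binary tensors on which any ratio below 2 requires $\Omega(J_N/\log J_N)$ slices. The construction needs large $J_1$, $J_N$ and dimensions, and $J_N\le c\prod_{m<N}J_m$ (Theorem 1).
- We give an algorithm, *Tailfit*, that reaches ratio 1 with $O(J_N/\log J_N)$ slices, for fixed $N$ and $\sum_{m<N}J_m^2\le J_N^{1-\gamma}$ (Theorem 2). For large $J_N$ it reads fewer slices than the rank of the splitting mode.
- We deduce that, for fixed $N\ge4$, shared ranks $J$ and a suitable $J_N$, the number of slices jumps from $O(J)$ at ratio 2 to $\Theta(J^{N-1}/\log J)$ at a fixed smaller ratio (Section 5).

The bound at ratio 2 (Proposition 1) is a short application of the Gaussian smoothing argument of Aden-Ali [12]. We include it to locate the threshold.

## 2 Notations & Definitions

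Let $\mathcal X\in\mathbb R^{I_1\times\dots\times I_N}$ with $N\ge3$, and let $J_m\le I_m$ be the ranks. The splitting mode is the last one. We write
$$d=N-1,\quad I=I_N,\quad r=J_N,\quad M=\prod_{m\le d}J_m,\quad R_1=\sum_{m\le d}J_m,\quad R_2=\sum_{m\le d}J_m^2 .$$
The slices are viewed as vectors $x_1,\dots,x_I$ in $\mathbb R^{I_1}\otimes\dots\otimes\mathbb R^{I_d}$, and $x^{(m)}$ is the mode-$m$ matricization of a slice $x$. We set $\mathbf X=I^{-1/2}[x_1,\dots,x_I]$ and $\Sigma=\mathbf X\mathbf X^\top$. To *draw* a slice means to pick one uniformly, independently of earlier draws.

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. All projectors are orthogonal. For a positive semidefinite matrix $W$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros, the *tail* is $\tau(W)=\sum_{i>r}\lambda_i$.

A *candidate* is a product $P=P_1\otimes\dots\otimes P_d$, where $P_m$ is a projector of rank at most $J_m$. Loading matrices $\mathbf A^{(m)}\in\mathbb R^{I_m\times J_m}$, $m\le d$, define a candidate through their ranges, and every candidate arises in this way.

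## 3 Tucker decomposition from few slices: *Tailfit*

### 3.1 Problem statement

We score the shared loading matrices by the Tucker objective of [1], normalized, after the best choice of the remaining factors:
$$F(P)=\frac1I\min_{\mathcal G,\mathbf A^{(N)}}\big\|\mathcal X-\mathcal G\times_1\mathbf A^{(1)}\cdots\times_N\mathbf A^{(N)}\big\|_F^2,\qquad F_{\min}=\min_PF(P).$$
The two parts of the error appear in the identity (supplementary material, Property 1)
$$F(P)=\Lambda(P)+\tau(P\Sigma P),\qquad \Lambda(P)=\frac1I\sum_{j=1}^I\|x_j-Px_j\|^2. \tag{1}$$

An algorithm reads slices, possibly at random and adaptively, and outputs a candidate $\widehat P$. Its time and memory are unlimited. Let $B^*(\kappa,\varepsilon)$ be the least number of reads with which some algorithm guarantees
$$\mathbb E\,F(\widehat P)\le\kappa F_{\min}+\varepsilon$$
on all tensors of the given shape whose slices have norm at most 1.

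### 3.2 *Tailfit*

Fewer than $r$ slices have an empirical covariance with zero tail. The second term of (1) therefore cannot be estimated by decomposing the sample. *Tailfit* recovers it from about $\log r$ spectral moments. It uses the map
$$\varphi(T)=T\,(\mathrm{Id}+T^\top T/D^2)^{-1},$$
which damps the singular values of $T$ that exceed $D$.

---
**Algorithm 1** *Tailfit*

**Inputs**: access to the slices, and $\eta,\gamma\in(0,1)$, with $r$ large enough that $L\ge1$ below.

**Output**: a candidate $\widehat P$.

**Initialization**: $L=\lfloor\frac{\gamma}{20}\log r\rfloor$, $\ b=\lceil 4r/(\eta^3L^2)\rceil$, $\ n=2b\lceil2\log_2r\rceil$, $\ D=r^{\gamma/4}$.

1. Draw $n$ slices. Let $V_m$ project on the leading $\min(I_m,\lceil J_m/\eta\rceil)$ eigenvectors of the average of $x^{(m)}x^{(m)\top}$. Build the finite set of candidates $\mathcal N$ of Property 5.
2. Draw $n$ slices. Let $\Pi_0$ project on their span.
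3. Draw $n$ slices. For $P\in\mathcal N$, let $\widehat\Lambda(P)$ be the average of $\|x-Px\|^2$.
4. Draw $L+1$ groups of $b$ slices. For $P\in\mathcal N$, let $S_k$ be the sum of $zz^\top$ over group $k$, where $z=P(\mathrm{Id}-\Pi_0)x$. Set $Y_0=\mathrm{Id}$, $Y_k=\varphi(S_kY_{k-1})$ for $1\le k\le L$, and
$$\widehat m_k(P)=\tfrac1b\operatorname{tr}(S_{k+1}Y_k),\qquad 0\le k\le L .$$
5. With the coefficients $c_k(\theta)$ of Property 8, set
$$\widehat\tau(P)=\sup_{\eta/r\le\theta\le1/r}\Big(\sum_{k=0}^Lc_k(\theta)\,\widehat m_k(P)-r\theta\Big).$$
6. Return a minimizer of $\widehat\Lambda+\widehat\tau$ on $\mathcal N$.
---

### 3.3 Discussions

Step 2 removes the large eigenvalues of $\Sigma$ while barely changing the tails. Without $\varphi$, step 4 would give unbiased estimates of the moments. The damping adds a small bias and limits the influence of each slice, which yields sub-Gaussian concentration. The same slices can then serve all candidates.

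## 4 Theoretical results

We work under the first assumption of [1], rescaled. Proofs are in the supplementary material.

**Assumption 1.** *Bounded slices: $\|x_j\|\le1$ for all $j$.*

### 4.1 Lower bound below ratio 2

**Theorem 1.** *For every $\delta\in(0,1]$ there is $c=c(\delta)>0$ with the following property. Suppose that*
$$J_1\ge1/c,\qquad I_1\ge2J_1,\qquad 1/c\le r\le cM,\qquad I\ge r/c. \tag{2}$$
*For every algorithm that reads at most $cr/\log r$ slices, there is a binary tensor with exactly one nonzero entry per slice on which*
$$\mathbb E\,F(\widehat P)\ge(2-\delta)F_{\min}+c .$$
*In particular, $B^*(2-\delta,\varepsilon)>cr/\log r$ for all $\varepsilon<c$.*

**Remark 1.** The theorem covers any variant of *Singleshotinexact* whose batches, initialization and step selection together touch at most $cr/\log r$ slices. It also covers the variants with positivity constraints. The decomposition used for comparison in the proof is non-negative, so $F_{\min}$ may be replaced by the non-negative optimum.

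### 4.2 Upper bounds

The first statement shows that the number 2 in Theorem 1 cannot be increased.

**Proposition 1.** *For all ranks and all $\varepsilon>0$,*
$$B^*(2,\varepsilon)\le\lceil11\,dR_1/\varepsilon^2\rceil\qquad\text{and}\qquad B^*(1,\varepsilon)\le\lceil r/\varepsilon^2\rceil .$$

The second shows that the logarithm in Theorem 1 cannot be removed.

**Theorem 2.** *For every $N\ge3$ and $\varepsilon,\gamma\in(0,1)$ there is $C=C(N,\varepsilon,\gamma)$ such that, if $R_2\le r^{1-\gamma}$, then*
$$B^*(1,\varepsilon)\le C\,r/\log r .$$
*Uniform, non-adaptive draws suffice, and $C$ does not depend on the dimensions.*

## 5 Illustration

Fix $N$, $\delta$ and $0<\varepsilon<c=c(\delta)$. Take $J_1=\dots=J_d=J$, $r=\lfloor cJ^d\rfloor$, $I_1\ge2J$ and $I\ge J^d$, and let $J$ grow. Condition (2) holds for large $J$. When $N\ge4$, so does $R_2\le r^{3/4}$. The results of Section 4 give the following numbers of slices.

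| Order | Ratio 2 | Any ratio in $[1,2-\delta]$ |
|---|---|---|
| $N=3$ | $O(J)$ | $\Omega(J^2/\log J)$ and $O(J^2)$ |
| $N\ge4$ | $O(J)$ | $\Theta(J^{N-1}/\log J)$ |

The two columns separate because $r/\log r$ is much larger than $R_1$. We claim no separation when all $N$ ranks are equal.

## 6 Conclusion

At a fixed additive accuracy, the shared loading matrices can be inferred from a number of bounded slices that does not grow with the tensor. For the unbalanced ranks of Section 5, this number changes order exactly at ratio 2. Below that ratio it is $\Theta(r/\log r)$ whenever Theorems 1 and 2 both apply. A factor $\log r$ remains open under (2) when the condition on $R_2$ fails, as it always does for $N=3$.

---

# Supplementary material

## A Properties of the objective

The first property reduces the score to matrix quantities. Part (ii) is the usual argument for truncated higher-order SVDs [6].

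**Property 1** (Matrix form of the score). *Under Assumption 1, for all candidates $P,P'$:*

*(i) Identity (1) holds, and $F(P)=\min_\Pi\operatorname{tr}((\mathrm{Id}-\Pi)\Sigma)\le1$, where $\Pi$ runs over the projectors of rank at most $r$ with range inside that of $P$.*

*(ii) $\Lambda(P)\le F(P)\le\Lambda(P)+F_{\min}$.*

*(iii) $|F(P)-F(P')|\le\|P-P'\|$.*

*Proof.* As $\mathcal G$ and $\mathbf A^{(N)}$ vary, the slices of the model form an arbitrary matrix of rank at most $r$ with columns in the range of $P$. Pythagoras' theorem and the Eckart–Young theorem give (i).

The singular values of $P\mathbf X$ are at most those of $\mathbf X$. Hence $\tau(P\Sigma P)\le\tau(\Sigma)\le F_{\min}$, which gives (ii).

By (1), $\operatorname{tr}\Sigma-F(P)$ is the sum of the $r$ largest eigenvalues of $\mathbf X^\top P\mathbf X$. Replacing $P$ by $P'$ changes it by at most $\|\mathbf X^\top(P-P')\mathbf X\|_*\le\|P-P'\|$. $\square$

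We will also use the following consequence of the additivity of variance. If $\widehat C$ is the average of $n$ independent copies of a random matrix of Frobenius norm at most 1, then
$$\mathbb E\|\widehat C-\mathbb E\widehat C\|_F\le n^{-1/2}. \tag{3}$$

## B Lower bound

The hard tensor has $H$ orthogonal blocks of nearly equal energy, and the first loading matrix has room for only $H-1$ of them. One hidden block is too spread out to be compressed to rank $r$. The optimum can discard that block and lose nothing else. An algorithm that cannot identify it loses the energy of two blocks.

### B.1 Two laws with equal moments

The next property provides the weights of the spread-out block and of the other blocks.

**Property 2** (Moment matching). *Let $q>1$, $\beta\in(0,1)$ and an integer $\ell\ge1$ be given. Set $\alpha=\beta/(14q)$ and $\mu=\alpha/\ell^2$. There are finitely supported laws $\pi_0,\pi_1$ on $[0,1]$, with mean $\mu$ and equal moments up to order $\ell$, such that*
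$$\pi_0(\{\mu\})\ge1-\beta,\qquad\pi_1(\{q\mu\})\ge\frac{1-\beta}q,\qquad\pi_1((0,1])\le\frac1q .$$

*Proof.* Take the $\ell+2$ nodes $\alpha<q\alpha<1<4<\dots<\ell^2$, with weights $\omega_z=\prod_{y\ne z}(z-y)^{-1}$, where $y$ runs over the nodes. These are the weights of a divided difference of order $\ell+1$. Their signs alternate, and $\sum_z\omega_zz^k=0$ for $0\le k\le\ell$.

Let $\nu_0$ be the normalized restriction of $|\omega|$ to the nodes with the sign of $\omega_\alpha$. Let $\nu_1$ be the normalized restriction to the other nodes, which include $q\alpha$. The two normalizing constants agree by the case $k=0$. Thus $\nu_0$ and $\nu_1$ have equal moments up to order $\ell$.

Both $|\omega_\alpha|$ and $|\omega_{q\alpha}|$ are at least $1/(q\alpha\,\ell!^2)$. At a node $i^2$ we have $(i^2-\alpha)(i^2-q\alpha)\ge i^4/4$ and
$$\prod_{1\le k\le\ell,\,k\ne i}|i^2-k^2|=\frac{(\ell-i)!\,(\ell+i)!}{2i^2}\ge\frac{\ell!^2}{2i^2}.$$
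Therefore $\sum_i|\omega_{i^2}|\le\ell!^{-2}\sum_i8/i^2\le14/\ell!^2$. It follows that $\nu_0(\alpha)$ and $\nu_1(q\alpha)$ are at least $1-14q\alpha=1-\beta$.

Let $\pi_i$ give mass $\alpha\nu_i(z)/z$ to each point $z/\ell^2$, and the remaining mass to 0. For $k\ge1$, its $k$-th moment is $\alpha\ell^{-2k}\sum_z\nu_i(z)z^{k-1}$. This proves the claims on moments. The three inequalities follow from the bounds above and the fact that $\nu_1$ is supported on $z\ge q\alpha$. $\square$

### B.2 The random tensor

Set
$$H=\lceil7/\delta\rceil,\quad\beta=1/H,\quad q=4H^3,\quad T=2H^2r,\quad\ell=\lceil2\log_2(HT)\rceil,$$
and take $\pi_0,\pi_1,\mu$ from Property 2. We require $c\le1/(2H^3)$. Throughout Section B, $o(1)$ denotes a quantity that tends to 0 as $c\to0$ with $\delta$ fixed, uniformly under (2).

**Blocks.** Let $K=\lfloor J_1/(H-1)\rfloor$. Since $J_1\ge H^3$, we have $K\ge J_1/H\ge H^2$, and hence $J_1/K\le H-1+\beta$. Also $HK\le2J_1\le I_1$.

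Choose $H$ disjoint sets of $K$ indices in mode 1. Block $h$ consists of the positions whose first index lies in the $h$-th set and whose $m$-th index is at most $J_m$ for $2\le m\le d$. It has $M'=KM/J_1\ge M/H$ positions. Let $E_h$ be the coordinate projector on it.

For a candidate $P$, put $u_h(P)=1-\operatorname{tr}(PE_h)/M'\in[0,1]$. Since $\sum_h\operatorname{tr}(PE_h)\le\operatorname{tr}P\le M$,
$$\sum_hu_h(P)\ge H-J_1/K\ge1-\beta. \tag{4}$$

**Slices.** Each block has $T$ *types*. Make the following choices independently:

- a uniform hidden block $h^*$;
- for each type $g$, a uniform coordinate tensor $v_g$ in its block;
- given $h^*$, a weight $p_g$ for each type, with law $\pi_0$ in block $h^*$ and law $\pi_1$ elsewhere.

Given these choices, the $I$ slices are independent. Each is obtained by picking a type $g$ with probability proportional to $p_g$ and taking $v_g$. If all weights vanish, every slice is a fixed coordinate tensor.

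Let $\Sigma_0=(\mu HT)^{-1}\sum_gp_gv_gv_g^\top$ and $s=\operatorname{tr}\Sigma_0$. Then $\mathbb Es=1$. As $p_g^2\le p_g$, we have $\operatorname{Var}s\le1/(\mu HT)=o(1)$.

Let $\bar\Sigma$ be the conditional mean of $\Sigma$ given the three choices. It satisfies $\operatorname{tr}\bar\Sigma=\operatorname{tr}\Sigma=1$ and $\|\bar\Sigma-\Sigma_0\|_*=|1-s|$. So every projector $\Pi$ of rank at most $r$ satisfies
$$\big|\operatorname{tr}\big((\mathrm{Id}-\Pi)(\Sigma-\Sigma_0)\big)\big|\le\xi:=\sqrt r\,\|\Sigma-\bar\Sigma\|_F+|1-s|. \tag{5}$$
By (3) and $r/I\le c$, we have $\mathbb E\xi=o(1)$.

The next property says that the optimum loses at most about one block.

**Property 3** (Value of the optimum). *$\mathbb EF_{\min}\le\beta+o(1)$.*

*Proof.* Consider the types outside block $h^*$ that have positive weight. Their number is binomial with mean at most $HT/q=r/2$. By Chebyshev's inequality it exceeds $r$ with probability at most $2/r$. In that case we use the zero decomposition, whose error is 1.

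Otherwise let $\Pi$ project on the span of their vectors, and let $P=\sum_{h\ne h^*}E_h$. This is a candidate because $(H-1)K\le J_1$. The quantity $\operatorname{tr}((\mathrm{Id}-\Pi)\Sigma_0)$ equals $\operatorname{tr}(E_{h^*}\Sigma_0)$, which has mean $\beta$. Property 1(i) and (5) conclude the proof. $\square$

Both $P$ and $\Pi$ are coordinate projectors, so this decomposition has binary factors. This justifies Remark 1.

### B.3 What the algorithm sees

Let $B=\lfloor cr/\log r\rfloor$. We generate the slices through an infinite sequence of *trials*. Each trial picks a uniform type $g$ and succeeds with probability $p_g$. The $k$-th distinct slice requested by the algorithm receives the vector of the $k$-th success. Unread slices receive the later successes. The case where all weights vanish is treated as before. Since the slices are conditionally independent with a common law, this gives the correct joint law of the tensor and the output, even for adaptive algorithms.

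The next property says that the energy discarded by the algorithm lies mostly outside the hidden block.

**Property 4** (The hidden block is missed). *$\mathbb E\sum_{h\ne h^*}u_h(\widehat P)\ge(1-\beta)^2-o(1)$.*

*Proof.* Let $n_0=\lfloor\ell HT/6\rfloor$. Let $\mathcal E$ be the event that the first $n_0$ trials contain at least $B$ successes and pick no type more than $\ell$ times.

The second condition fails with probability at most
$$HT\binom{n_0}{\ell}(HT)^{-\ell}\le HT(e/6)^\ell\le\frac1{HT}.$$
Given the weights, the number of successes is binomial with mean $n_0\mu s$. Here $n_0\mu\ge c'r/\log r$ for some $c'>0$ depending only on $\delta$, and $s\ge1/2$ with probability $1-o(1)$. For $c\le c'/4$, Chebyshev's inequality gives $\mathbb P(\mathcal E)=1-o(1)$.

Let $\mathcal Z$ consist of the first $n_0$ trials with their outcomes, all the vectors $v_g$, and the random choices of the algorithm. The event $\mathcal E$ is determined by $\mathcal Z$, and on $\mathcal E$ so is $\widehat P$.

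Consider a sequence of trials in $\mathcal E$ in which type $g$ has $a_g$ successes and $a'_g$ failures. Its probability given $h^*$ is
$$(HT)^{-n_0}\prod_g\mathbb E\big[p_g^{a_g}(1-p_g)^{a'_g}\mid h^*\big].$$
As $a_g+a'_g\le\ell$, Property 2 shows that this does not depend on $h^*$. The other components of $\mathcal Z$ are independent of the pair formed by $h^*$ and the trials. Thus, on $\mathcal E$, the block $h^*$ is uniform given $\mathcal Z$. By (4), the expectation in the statement is at least $\mathbb P(\mathcal E)(1-1/H)(1-\beta)$. $\square$

### B.4 Proof of Theorem 1

We keep two parts of $\Sigma_0$:
$$\Sigma_1=\frac1{HT}\sum_{g\text{ in }h^*,\ p_g=\mu}v_gv_g^\top,\qquad\Sigma_2=\frac q{HT}\sum_{g\text{ not in }h^*,\ p_g=q\mu}v_gv_g^\top .$$
Since $\Sigma_0\succeq\Sigma_1+\Sigma_2$, Property 1(i) and (5) give
$$F(\widehat P)\ge\operatorname{tr}\Sigma_1-\sqrt r\,\|\Sigma_1\|_F+\operatorname{tr}\big((\mathrm{Id}-\widehat P)\Sigma_2\big)-\xi. \tag{6}$$

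**Loss in the hidden block.** We have $\mathbb E\operatorname{tr}\Sigma_1\ge\beta(1-\beta)$. Two distinct types of one block satisfy $\mathbb E\langle v_g,v_{g'}\rangle^2=1/M'$. Also $r/T=\beta^2/2$ and $r/M'\le cH\le\beta^2/2$. Hence
$$r\,\mathbb E\|\Sigma_1\|_F^2\le\beta^2\Big(\frac rT+\frac r{M'}\Big)\le\beta^4 .$$
The first two terms of (6) together have mean at least $\beta(1-2\beta)$.

**Loss in the other blocks.** For $h\ne h^*$, let $w_h=\operatorname{tr}(E_h\Sigma_2)$, which depends only on the weights. Given $h^*$, it has mean at least $\beta(1-\beta)$ and variance at most $\beta^2q/T=o(1)$.

Condition on $h^*$, the weights, the trials, the random choices of the algorithm, and the vectors of the types in the first $B$ successes. This fixes $\widehat P$. The vector of any other type $g$, in block $h$, is still uniform. Thus $\|v_g-\widehat Pv_g\|^2$ has conditional mean $u_h(\widehat P)$. The revealed types contribute at most $qB/(HT)=2B/r=o(1)$ to $\operatorname{tr}\Sigma_2$. Therefore
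$$\mathbb E\operatorname{tr}\big((\mathrm{Id}-\widehat P)\Sigma_2\big)\ge\mathbb E\sum_{h\ne h^*}u_h(\widehat P)\,w_h-o(1)\ge\beta(1-\beta)^3-o(1).$$
The last step uses $u_hw_h\ge\beta(1-\beta)u_h-(\beta(1-\beta)-w_h)_+$, the variance bound and Property 4.

**Conclusion.** Inequality (6) yields $\mathbb EF(\widehat P)\ge\beta(2-5\beta)-o(1)$. With Property 3 and $\delta\ge7\beta$,
$$\mathbb E\big[F(\widehat P)-(2-\delta)F_{\min}\big]\ge\beta(\delta-5\beta)-o(1)\ge2\beta^2-o(1).$$
For small $c$, this is at least $\beta^2\ge c$. Some tensor in the support therefore satisfies the claimed inequality. $\square$

## C Upper bounds

### C.1 Proof of Proposition 1

Draw slices $y_1,\dots,y_B$.

**Ratio 1.** Let $\widehat\Sigma$ be the average of $y_jy_j^\top$. Maximize $\operatorname{tr}(\Pi\widehat\Sigma)$ over all pairs $(P,\Pi)$ as in Property 1(i). The maximum has mean at least $\operatorname{tr}\Sigma-F_{\min}$. Moreover $\operatorname{tr}(\Pi(\widehat\Sigma-\Sigma))\le\sqrt r\|\widehat\Sigma-\Sigma\|_F$. By (3), $\mathbb EF(\widehat P)\le F_{\min}+\sqrt{r/B}$.

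**Ratio 2.** Let $\widehat P$ maximize $\sum_j\|Py_j\|^2$. We follow the smoothing argument of [12]. For a tuple $\Theta$ of square matrices, put $f_j(\Theta)=\langle y_j,(\Theta_1\otimes\dots\otimes\Theta_d)y_j\rangle$. Let $\rho_0$ be the law of a tuple $(G_m)$ with independent centred Gaussian entries of variance $1/d$. Let $\rho_P$ be the law of $(P_m+G_m)$. Then $\mathrm{KL}(\rho_P\|\rho_0)\le dR_1/2$ and $\mathbb E_{\rho_P}f_j=\|Py_j\|^2$.

Expand $f_j$ according to the set $U$ of modes in which $G_m$ is chosen. The terms are orthogonal. The term for $U$ is $\langle\bigotimes_{m\in U}G_m,ZZ^\top\rangle$, where $Z$ is obtained by applying $P_m$, $m\notin U$, to $y_j$ and matricizing with the modes of $U$ as rows. Its second moment is $d^{-|U|}\|ZZ^\top\|_F^2\le d^{-|U|}$. So $\mathbb E_{\rho_P}f_j^2\le(1+1/d)^d\le e$.

Let $\sigma_j$ be independent uniform signs and $t>0$. The Donsker–Varadhan inequality $\mathbb E_\rho\psi\le\mathrm{KL}(\rho\|\rho_0)+\log\mathbb E_{\rho_0}e^\psi$ gives, for all $P$,
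$$t\sum_j\sigma_j\|Py_j\|^2\le\frac{et^2B}2+\frac{dR_1}2+\log\mathbb E_{\rho_0}\exp\sum_j\Big(t\sigma_jf_j-\frac{t^2f_j^2}2\Big).$$
By Jensen's inequality and $\cosh u\le e^{u^2/2}$, the last term has nonpositive mean over the signs. Optimizing $t$ gives $\mathbb E\sup_P\sum_j\sigma_j\|Py_j\|^2\le\sqrt{edR_1B}$. By symmetrization,
$$\mathbb E\Lambda(\widehat P)\le\min_P\Lambda(P)+2\sqrt{edR_1/B}.$$
Property 1(ii) and $4e<11$ complete the proof. $\square$

### C.2 Properties of *Tailfit*

The first property reduces the search to a finite set whose size does not depend on the dimensions.

**Property 5** (Finite set of candidates). *From $V_1,\dots,V_d$ one can build a set $\mathcal N$ of candidates with $\log|\mathcal N|\le\frac2\eta\log(\frac3\eta)R_2$ and*
$$\mathbb E\min_{\mathcal N}F\le F_{\min}+2d\eta+2d\big(\eta+\sqrt{R_1/n}\big)^{1/2}.$$

*Proof.* Let $K_m\le2J_m/\eta$ be the rank of $V_m$. In an orthonormal basis of its range, a projector of rank at most $J_m$ has the form $UU^\top$, with $U$ a $K_m\times J_m$ partial isometry. By the volume bound, a maximal $\eta$-separated set of such $U$ in operator norm has at most $(3/\eta)^{K_mJ_m}$ elements. Let $\mathcal N$ consist of all products of the resulting projectors. Every candidate with factors inside the ranges of the $V_m$ is within $2d\eta$ of $\mathcal N$. By Property 1(iii), it remains to find a good candidate of this kind.

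Let $(P^*,\Pi^*)$ be optimal, $Z=\Pi^*\mathbf X$ and $V=\bigotimes_mV_m$. Let $P'_m$ project on the range of $V_mP^*_m$. The matrix $VZ$ has rank at most $r$ and columns in the range of $P'$, so
$$F(P')\le\|\mathbf X-VZ\|_F^2\le F_{\min}+2\langle(\mathrm{Id}-V)\mathbf X,Z\rangle .$$
Letting each $V_m$ act on its own mode, write $\mathrm{Id}-V=\sum_mV_1\cdots V_{m-1}(\mathrm{Id}-V_m)$. Since $P_m^*Z=Z$ and $\|Z\|_F\le1$, the inner product is at most
$$\sum_m\|P_m^*(\mathrm{Id}-V_m)\mathbf X\|_F=\sum_m\sqrt{\operatorname{tr}(C_m\Gamma_m)}.$$
Here $C_m=(\mathrm{Id}-V_m)P^*_m(\mathrm{Id}-V_m)$ and $\Gamma_m=\mathbb E\,x^{(m)}x^{(m)\top}$.

The empirical average $\widehat\Gamma_m$ has trace at most 1, so its eigenvalues outside $V_m$ are at most $\eta/J_m$. Hence $\operatorname{tr}(C_m\Gamma_m)\le\eta+\sqrt{J_m}\|\widehat\Gamma_m-\Gamma_m\|_F$. Apply (3) and Jensen's inequality. $\square$

The next property describes the effect of step 2. Bounds like its first assertion are known in subspace learning [13], and we give a direct proof.

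**Property 6** (Deflation). *Let $\Sigma'=(\mathrm{Id}-\Pi_0)\Sigma(\mathrm{Id}-\Pi_0)$. Then $\mathbb P(\|\Sigma'\|>1/b)\le b/r^2$. Moreover, $|\tau(P\Sigma'P)-\tau(P\Sigma P)|\le n/r$ for every candidate $P$.*

*Proof.* Let $\Sigma_{(t)}$ be defined like $\Sigma'$ from the first $t$ draws. Let $y$ be the component of the next draw orthogonal to the earlier ones, so that $yy^\top$ has conditional mean $\Sigma_{(t)}$. If $y\ne0$, then $\Sigma_{(t+1)}$ is the compression of $\Sigma_{(t)}$ to $y^\perp$. Take an orthonormal eigenbasis $(e_i)$ of this compression in $y^\perp$. For $k\ge1$, Jensen's inequality and $\|y\|\le1$ give
$$\operatorname{tr}\Sigma_{(t+1)}^k=\sum_i(e_i^\top\Sigma_{(t)}e_i)^k\le\sum_ie_i^\top\Sigma_{(t)}^ke_i\le\operatorname{tr}\Sigma_{(t)}^k-y^\top\Sigma_{(t)}^ky .$$
The final inequality between traces also holds if $y=0$.

Thus $a_{t,k}=\mathbb E\operatorname{tr}\Sigma_{(t)}^k$ satisfies $a_{t+1,k}\le a_{t,k}-a_{t,k+1}$, and in particular is nonincreasing in $t$. Summing over $2b$ steps gives $2b\,a_{t+2b,k+1}\le a_{t,k}$. With $p=\lceil2\log_2r\rceil$ and $a_{0,1}\le1$, we obtain $a_{n,p+1}\le(2b)^{-p}$. By Markov's inequality, $\mathbb P(\|\Sigma'\|>1/b)\le b\,2^{-p}\le b/r^2$.

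The matrices $P\mathbf X$ and $P(\mathrm{Id}-\Pi_0)\mathbf X$ differ by a matrix of rank at most $n$. So the $(i+n)$-th singular value of either is at most the $i$-th of the other. Their squared singular values of index above $r$ are at most $1/r$. The two tails therefore differ by at most $n/r$. $\square$

The following property is the main step. The damping controls the groups already revealed, and second moments control the later ones.

**Property 7** (Moment estimates). *Fix $P$ and $\Pi_0$ with $\|\Sigma'\|\le1/b$. Let $W=bP\Sigma'P$ and $m_k=\operatorname{tr}(W^{k+1})/b$. For $0\le k\le L$ and all real $t$,*
$$|\mathbb E\widehat m_k-m_k|\le\frac{2^L}D,\qquad\mathbb Ee^{t(\widehat m_k-\mathbb E\widehat m_k)}\le e^{t^2v/2},\qquad\text{where } v=\frac{(L+1)2^{L+2}D^2}b .$$

*Proof.* **The map $\varphi$.** It keeps the singular vectors and sends a singular value $s$ to $\chi(s)=s/(1+s^2/D^2)$. We have $\chi(s)\le\min(s,D)$ and $0\le s-\chi(s)\le s^2/(2D)$. We also claim that
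$$\|\varphi(T)-\varphi(T')\|_*\le\|T-T'\|_* . \tag{7}$$
Let $\widetilde T=\begin{pmatrix}0&T\\T^\top&0\end{pmatrix}$ be the symmetric dilation, which doubles the nuclear norm. As $\chi$ is odd, the dilation of $\varphi(T)$ is
$$\chi(\widetilde T)=\tfrac{D^2}2\big[(\widetilde T+\mathrm iD)^{-1}+(\widetilde T-\mathrm iD)^{-1}\big].$$
Each resolvent has operator norm at most $1/D$. The identity $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$ then gives (7).

**Bias.** We have $0\preceq W\preceq\mathrm{Id}$, $\operatorname{tr}W\le b$ and $\mathbb ES_k=W$. Since $\|z\|\le1$,
$$\mathbb ES_k^2\preceq W+W^2\preceq2W. \tag{8}$$
Put $T_k=S_kY_{k-1}$. By (8), $\mathbb E\|T_1\|_F^2\le2b$, and by independence and induction $\mathbb E\|T_k\|_F^2\le2^kb$. Hence $\mathbb E\|T_k-Y_k\|_*\le2^{k-1}b/D$. As $\mathbb ET_k=W\,\mathbb EY_{k-1}$, another induction gives $\|\mathbb EY_k-W^k\|_*\le2^kb/D$. The bias bound follows from $\mathbb E\widehat m_k=\operatorname{tr}(W\,\mathbb EY_k)/b$.

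**Concentration.** For a fixed matrix $\Delta$ with singular value decomposition $\sum_js_je_jf_j^\top$, inequality (8) gives
$$\mathbb E\|S_l\Delta\|_*\le\sum_js_j\,\mathbb E\|S_le_j\|\le\sqrt2\,\|\Delta\|_* . \tag{9}$$
Reveal the $(k+1)b$ draws one by one, in the order of the groups, and consider the Doob martingale of $\widehat m_k$.

Replace one draw of a group $i\le k$ by any other slice. Then $S_i$ changes by at most 2 in nuclear norm. Since $\|Y_{i-1}\|\le D$, (7) shows that $Y_i$ changes by at most $2D$. By (7) and (9), the change in $Y_k$ has nuclear norm at most $2^{k/2+1}D$ on average over the groups $i+1,\dots,k$. Averaging over group $k+1$ replaces $S_{k+1}$ by the contraction $W$. So the conditional mean of $\widehat m_k$ changes by at most $2^{k/2+1}D/b$. Replacing a draw of group $k+1$ changes $\widehat m_k$ by at most $2D/b$.

All martingale differences are therefore bounded by $2^{L/2+1}D/b$. The Azuma–Hoeffding bound gives the claim. $\square$

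The last property converts moments into a tail.

**Property 8** (From moments to tails). *There are coefficients $c_k(\theta)$, independent of the tensor, such that whenever $\|\Sigma'\|\le1/b$,*
$$|\widehat\tau(P)-\tau(P\Sigma'P)|\le2\eta+5\cdot6^L\max_{k\le L}|\widehat m_k(P)-m_k(P)| .$$

*Proof.* Let $\lambda_i$ be the eigenvalues of $P\Sigma'P$, let $\tau$ be its tail, and put $\Psi(\theta)=\sum_i\min(\lambda_i,\theta)-r\theta$. We have $\Psi\le\tau$, with equality at $\theta=\lambda_{r+1}\le1/r$. If $\lambda_{r+1}<\eta/r$, then $\Psi(\eta/r)\ge\tau-\eta$. So the maximum of $\Psi$ on $[\eta/r,1/r]$ is within $\eta$ of $\tau$.

Fix $\theta$ in this interval and let $\psi(w)=\min(1,b\theta/w)$, with $\psi(0)=1$. The even, $2\pi$-periodic function $t\mapsto\psi(\sin^2(t/2))$ has Lipschitz constant at most $(b\theta)^{-1/2}\le\eta L/2$. Jackson's theorem [14] states that a $2\pi$-periodic function with Lipschitz constant $A$ is uniformly within $\pi A/(2L+2)$ of a trigonometric polynomial of degree at most $L$. Take the even part of this polynomial and substitute $\cos t=1-2w$. We obtain a polynomial $\sum_{k\le L}c_k(\theta)w^k$ within $\eta$ of $\psi$ on $[0,1]$.

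The trigonometric polynomial is bounded by 2, so its cosine coefficients are bounded by 4. Let $\mathsf T_k$ be the $k$-th Chebyshev polynomial. The coefficients of $\mathsf T_k(1-2w)$ alternate in sign, so their absolute values sum to $\mathsf T_k(3)\le6^k$. Hence $\sum_k|c_k(\theta)|\le5\cdot6^L$.

Finally, $m_k=\sum_i\lambda_i(b\lambda_i)^k$ and $\min(\lambda_i,\theta)=\lambda_i\psi(b\lambda_i)$. As $b\lambda_i\le1$ and $\sum_i\lambda_i\le1$, the number $\sum_kc_k(\theta)m_k-r\theta$ is within $\eta$ of $\Psi(\theta)$. Replacing $m_k$ by $\widehat m_k$ gives the result. $\square$

### C.3 Proof of Theorem 2

Choose $\eta$ with $2d\sqrt\eta+(2d+4)\eta\le\varepsilon/2$. Here asymptotic notation refers to $r\to\infty$ with $N,\varepsilon,\gamma$ fixed, uniformly over tensors and ranks with $R_2\le r^{1-\gamma}$. We have $n=\Theta(r/\log r)$, and *Tailfit* reads at most $3n+(L+1)b=O(r/\log r)$ slices.

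Condition on steps 1 and 2, and suppose that $\|\Sigma'\|\le1/b$. By Property 5, $\log|\mathcal N|=O(r^{1-\gamma})$. Hoeffding's inequality gives $\mathbb E\max_{\mathcal N}|\widehat\Lambda-\Lambda|=o(1)$. Property 7 and the maximal inequality for sub-Gaussian variables give
$$\mathbb E\max_{P\in\mathcal N,\ k\le L}|\widehat m_k(P)-m_k(P)|\le\frac{2^L}D+\sqrt{2v\log\big(2(L+1)|\mathcal N|\big)}=O\big(2^Lr^{-\gamma/4}\big),$$
where we used $b\ge r/L^2$ and $D=r^{\gamma/4}$. Since $12^L\le r^{\gamma/8}$, this is still $o(1)$ after multiplication by $5\cdot6^L$. Properties 6 and 8 and identity (1) now give
$$\mathbb E\max_{\mathcal N}|\widehat\Lambda+\widehat\tau-F|\le2\eta+\frac nr+o(1)=2\eta+o(1).$$
The conditional mean of $F(\widehat P)$ is thus at most $\min_{\mathcal N}F+4\eta+o(1)$.

The event $\|\Sigma'\|>1/b$ has probability $o(1)$ by Property 6, and $F\le1$ always. By Property 5 and $R_1\le R_2=o(n)$,
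$$\mathbb EF(\widehat P)\le F_{\min}+2d\sqrt\eta+(2d+4)\eta+o(1).$$
This is at most $F_{\min}+\varepsilon$ once $r\ge r_0(N,\varepsilon,\gamma)$. For smaller $r$, note that $r\ge R_2\ge2$, so the bound $\lceil r/\varepsilon^2\rceil$ of Proposition 1 gives the claim after enlarging $C$. $\square$
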